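# Short Proofs of the Cost and Ergodicity Guarantees for Scalable Metropolis–Hastings

Claude

*Autonomous unpublished manuscript*

## Abstract

The Scalable Metropolis–Hastings (SMH) kernel of Cornish et al. (2019) leaves a posterior based on $n$ observations exactly invariant. Their main theorem shows that a stationary step evaluates only $O(1)$ or $O(1/\sqrt n)$ likelihood terms on average. We derive this theorem from one pointwise inequality, and all of its unconditional moment assumptions drop out. Applying the theorem twice also replaces their separate analysis of the acceptance probability. We then reprove their other principal theorem, that the truncated kernel inherits geometric ergodicity from Metropolis–Hastings. That proof is self-contained and rests on Cauchy–Schwarz and a geometric series. It uses no small sets, renewal theory, conductance or spectral theorem.

## 1 Introduction

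Consider a posterior on $\Theta=\mathbb R^d$ of the form

$$\pi(\theta)\propto p(\theta)\prod_{i=1}^n p(y_i\mid\theta).$$

A step of the Metropolis–Hastings (MH) algorithm evaluates all $n$ likelihood terms. Cornish et al. (2019) avoid this by combining a factorised acceptance probability, Poisson subsampling and Taylor approximations of order $k$. Their main result, Theorem 3.1, bounds the expected number of evaluations by $O(n^{(1-k)/2})$. Their Theorem 2.1 gives conditions under which a truncated kernel is geometrically ergodic. We keep both numbers.

Later work on exact subsampling has mostly analysed other kernels. Zhang et al. (2020) compare the spectral gap of TunaMH with that of MH, and Yuan & Wang (2024) simplify and sharpen this comparison. Prado et al. (2024) obtain tighter Taylor bounds and study the cost of a different acceptance rule. The only proof of Theorem 3.1 itself that we know is the original.

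Theorem 2.1 builds on Banterle et al. (2015). Its original proof shows that the truncated kernel dominates a multiple of the MH kernel, and then cites Jones et al. (2014, Theorem 1) and Andrieu et al. (2018, Lemma 32). Lee & Łatuszyński (2014) prove a closely related comparison for mixtures. The arguments known to us all pass through the equivalence of geometric ergodicity with an $L^2$ spectral gap (Roberts & Rosenthal, 1997; Roberts & Tweedie, 2001). The hard direction is the return from $L^2$ to convergence from individual starting points. Even expository accounts import the existence of small sets and results such as that of Nummelin & Tweedie (1978) for this step; see Bradley (2019, Remarks 4.3–4.5) and Gallegos-Herrada et al. (2022).

Here we prove both theorems from the definitions, and the gains are of different kinds. The original proof of Theorem 3.1 is already short. Ours keeps its two essential ingredients, the triangle inequality and conditional independence, and shows that the other steps and the hypotheses supporting them can be removed. For the acceptance probability and for Theorem 2.1 we use different arguments.

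The device behind Theorem 2.1 is to take the *absolute value* of the signed kernel $P^t(\theta,\cdot)-\pi$ before measuring its $L^2$ operator norm. This norm tends to zero, and because the kernel is nonnegative it gives pointwise bounds. The components are classical. The norm is the regular norm of Banach lattice theory, splitting off a fixed measure is Doeblin's idea, and building a weight from a geometric series is familiar from Rubio de Francia's iteration. We have not seen them combined for this purpose.

Proofs are collected in the Supplement, whose Section A fixes notation.

## 2 Factorised Kernels

### 2.1 Transition Kernel

Let the target and proposal densities factorise into finitely many nonnegative terms, $\pi=\prod_i\pi_i$ and $q=\prod_iq_i$, with constants absorbed into the factors. Factorised MH (FMH) accepts a proposal $\theta'\sim q(\theta,\cdot)$ with probability

$$\alpha_{\rm FMH}(\theta,\theta')=\prod_i\left(1\wedge\frac{\pi_i(\theta')q_i(\theta',\theta)}{\pi_i(\theta)q_i(\theta,\theta')}\right).$$

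This is defined to be $1$ if any denominator vanishes. The case of a single factor is $\alpha_{\rm MH}$. We write $P_{\rm FMH}$ and $P_{\rm MH}$ for the resulting kernels.

### 2.2 Poisson Subsampling

Write the $i$-th factor of $\alpha_{\rm FMH}$ as $e^{-\lambda_i}$. Suppose that $\lambda_i(\theta,\theta')\le\Phi(\theta,\theta')\psi_i$ for $1\le i\le m$, with $\Phi,\psi_i\ge0$. Any further factors are tested directly. Put

$$\Psi=\sum_{i=1}^m\psi_i,\qquad \lambda=\sum_{i=1}^m\lambda_i,\qquad \overline\lambda=\Phi\Psi .$$

Adapting Fukui & Todo (2009), Cornish et al. run $N\sim{\rm Poisson}(\overline\lambda)$ independent trials. Each trial selects $i$ with probability $\psi_i/\Psi$ and then rejects with probability $\lambda_i/(\Phi\psi_i)$. The proposal survives with probability $\mathbb E[(1-\lambda/\overline\lambda)^N]=e^{-\lambda}$, as required. (If $\overline\lambda=0$, then $\lambda=0$ and there are no trials.) Thus $\overline\lambda$ bounds the expected number of these $m$ factors that are evaluated.

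### 2.3 Geometric Ergodicity

As in Cornish et al., let $\overline\lambda$ be symmetric and fix $R\in[0,\infty]$. The truncated kernel $P_{\rm TFMH}$ uses $\alpha_{\rm FMH}$ when $\overline\lambda<R$ and $\alpha_{\rm MH}$ otherwise. Set

$$\delta=\inf_{\overline\lambda(\theta,\theta')<R}\alpha_{\rm FMH}(\theta,\theta')\vee\alpha_{\rm FMH}(\theta',\theta),$$

with $\delta=1$ if the set is empty.

**Theorem 2.1.** *Let $\delta>0$, and let $P_{\rm MH}$ be $\varphi$-irreducible, aperiodic and geometrically ergodic. Then $P_{\rm TFMH}$ has the same three properties. Moreover ${\rm Gap}(P_{\rm TFMH})\ge\delta\,{\rm Gap}(P_{\rm MH})$, and every $f\in L^2(\pi)$ satisfies*

$${\rm var}(f,P_{\rm TFMH})\le(\delta^{-1}-1)\,{\rm var}(f,\pi)+\delta^{-1}\,{\rm var}(f,P_{\rm MH}).$$

Definitions and the proof are in Section B. We assume geometric ergodicity in total variation and conclude it in the stronger $V$-norm form, so the equivalence of the two is not needed.

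The original statement prints $P_{\rm FMH}$ in the gap inequality. This is a misprint for $P_{\rm TFMH}$, the kernel its proof treats. The two coincide when $R=\infty$, and Section 4 shows that the printed inequality can fail otherwise.

## 3 Application to Bayesian Big Data

### 3.1 The SMH Kernel

Write $\pi\propto e^{-U}$ with $U=\sum_{i=1}^mU_i$. Fix $k\ge1$ and a centre $\widehat\theta$. Assume that each $U_i$ is $(k+1)$-times continuously differentiable. Let $\overline U_{j,i}$ denote a bound, uniform over $\Theta$, on the absolute values of its partial derivatives of order $j$.

Let $\widehat U_{k,i}$ be the order-$k$ Taylor polynomial of $U_i$ at $\widehat\theta$, and put

$$r_i=U_i-\widehat U_{k,i},\qquad \widehat U_k=\sum_i\widehat U_{k,i},\qquad \widehat\pi_k=e^{-\widehat U_k}.$$

SMH is the instance of FMH with acceptance probability

$$\alpha_{\rm SMH}(\theta,\theta')=\left(1\wedge\frac{\widehat\pi_k(\theta')q(\theta',\theta)}{\widehat\pi_k(\theta)q(\theta,\theta')}\right)\prod_{i=1}^m\left(1\wedge e^{r_i(\theta)-r_i(\theta')}\right).\tag{1}$$

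The first factor is tested directly. The others are subsampled using

$$\Phi(\theta,\theta')=\|\theta-\widehat\theta\|_1^{k+1}+\|\theta'-\widehat\theta\|_1^{k+1},\qquad\psi_i=\frac{\overline U_{k+1,i}}{(k+1)!}.\tag{2}$$

Section C checks that these bounds are valid.

The product over $i$ in (1) is therefore at least $e^{-\overline\lambda}$ in both directions, while the first factor equals $1$ in at least one direction. Hence $\delta\ge e^{-R}$, so for SMH the hypothesis $\delta>0$ is automatic when $R<\infty$.

### 3.2 Performance

We use the setting of Cornish et al. The data $Y_i$ are i.i.d. from $P_0$. The posterior $\pi$, its mode $\theta_{\rm MAP}$ and the centre $\widehat\theta$ are functions of $Y_{1:n}$. Given $Y_{1:n}$, we draw $\theta\sim\pi$ and $\theta'\sim q(\theta,\cdot)$, with the pair independent of all other randomness.

These objects, along with $m$ and $q$, depend on $n$, which we suppress. We write $\mathbb E_n=\mathbb E[\,\cdot\mid Y_{1:n}]$. If $\widehat\theta$ uses auxiliary randomness, we condition on that as well.

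**Theorem 3.1.** *Assume $\mathbb E_n\sum_i\overline U_{k+1,i}=O_{P_0}(n)$, and that each of*

$$\mathbb E_n\|\theta-\theta_{\rm MAP}\|^{k+1},\qquad\mathbb E_n\|\theta-\theta'\|^{k+1},\qquad\|\widehat\theta-\theta_{\rm MAP}\|^{k+1}$$

*is $O_{P_0}(n^{-(k+1)/2})$. Then the bound $\overline\lambda=\Phi\Psi$ given by (2) satisfies*

$$\mathbb E_n\overline\lambda(\theta,\theta')=O_{P_0}(n^{(1-k)/2}).$$

The proof is in Section D. Since $\mathbb E_nN=\mathbb E_n\overline\lambda$, a step evaluates on average $O_{P_0}(1)$ likelihood terms when $k=1$ and $O_{P_0}(n^{-1/2})$ when $k=2$.

The original theorem also requires each $\overline U_{k+1,i}$ and all three distances to lie in $L^{k+2}$. Its proof tracks these exponents, applies Hölder's inequality to show that $\overline\lambda$ is integrable, and relies on a lemma about conditional moments of sums. We need none of this. Nonnegative variables have conditional expectations whether or not they are integrable, and our pointwise bound is linear in the quantities that the hypotheses control.

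**Corollary 3.2.** *Under the assumptions of Theorem 3.1, the following hold.*

*(i) If $q$ is $\widehat\pi_k$-reversible, then $\mathbb E_n[-\log\alpha_{\rm SMH}]=O_{P_0}(n^{(1-k)/2})$.*

*(ii) If $\mathbb E_n\sum_i\overline U_{2,i}=O_{P_0}(n)$, then $\mathbb E_n|\widehat U_k(\theta')-\widehat U_k(\theta)|=O_{P_0}(1)$. If $q$ is also symmetric, then $\mathbb E_n[-\log\alpha_{\rm SMH}]=O_{P_0}(1)$.*

By Jensen's inequality, the mean acceptance probability then stays away from zero in probability. In case (i) it tends to one when $k\ge2$.

Part (ii) implies Theorem F.2 of Cornish et al. They bound the gradient at $\widehat\theta$ and then estimate $\widehat U_k$ term by term, assuming derivative bounds of every order from $2$ to $k+1$. We instead apply Theorem 3.1 a second time with the centre at the mode, so only the orders $2$ and $k+1$ appear.

## 4 Examples

**Logistic regression.** For i.i.d. covariates $x_i$, Cornish et al. obtain $\overline U_{2,i}=\|x_i\|_\infty^2/4$ and $\overline U_{3,i}=\|x_i\|_\infty^3/(6\sqrt3)$. Their assumption $\overline U_{k+1,i}\in L^{k+2}$ asks for six covariate moments when $k=1$ and twelve when $k=2$. They remark that this can be traded against higher moments of the three distances. By the law of large numbers, our hypothesis on $\sum_i\overline U_{k+1,i}$ holds with two and three moments respectively, with no such trade.

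**The untruncated gap.** Let $\pi$ be the standard normal density on $\mathbb R$ and $q(\theta,\theta')=\pi(\theta')$, so that ${\rm Gap}(P_{\rm MH})=1$. Take

$$\pi_1(\theta)=\pi(\theta)e^\theta,\qquad\pi_2(\theta)=e^{-\theta},\qquad q_1=q,\qquad q_2=1.$$

Then $\alpha_{\rm FMH}=e^{-|\theta-\theta'|}$. With $\overline\lambda=2|\theta-\theta'|$ and $R=2$ we have $\delta=e^{-1}$. From any point of $[z,\infty)$, FMH leaves this set with probability at most $\int e^{\theta'-z}\pi(\theta')\,d\theta'=e^{1/2-z}$. Testing with the centred indicator of the set and letting $z\to\infty$ gives ${\rm Gap}(P_{\rm FMH})=0$. The correction in Section 2.3 is therefore necessary.

---

# Supplementary Material

## A Notation

| Symbol | Meaning |
|---|---|
| $a\wedge b$, $a\vee b$ | Minimum and maximum |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_1$, $\lVert\cdot\rVert_\infty$ | Euclidean, $\ell^1$ and supremum norms |
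| $\langle\cdot,\cdot\rangle$, $\lVert\cdot\rVert_\pi$, $\lVert\cdot\rVert_{\rm op}$ | Inner product, norm and operator norm on $L^2(\pi)$ |
| $L_0^2$ | The $f\in L^2(\pi)$ that are centred, meaning $\pi(f)=0$ |
| $\Pi$ | The kernel $\Pi(\theta,\cdot)=\pi$ |
| $K\ge T$ | $K(\theta,A)\ge T(\theta,A)$ for all $\theta$ and Borel $A$ |
| $X_n=O_{P_0}(a_n)$ | The sequence $X_n/a_n$ is tight |

Conditional expectations of nonnegative variables take values in $[0,\infty]$, with $0\cdot\infty=0$. The product rule for conditionally independent variables extends from bounded to nonnegative variables by monotone convergence.

For a finite signed kernel $T$, we write $T=T^+-T^-$ for the Jordan decomposition at each $\theta$, and $|T|=T^++T^-$. These are measurable in $\theta$, since $T^+(\theta,A)=\sup_BT(\theta,A\cap B)$ with $B$ ranging over a countable algebra that generates the Borel sets.

## B Ergodic Properties

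Let $P$ be a $\pi$-invariant Markov kernel and put $d_t(\theta)=\sup_A|P^t(\theta,A)-\pi(A)|$. Geometric ergodicity in total variation means that

$$d_t(\theta)\le M(\theta)\rho^t\quad\text{for all }\theta\text{ and }t\ge1,\tag{B.1}$$

with $0<\rho<1$ and $M$ finite $\pi$-a.s. We may take $M=\sup_t\rho^{-t}d_t$, which is measurable.

The $V$-norm form asks for a $\pi$-a.s. finite $V\ge1$ and constants $C<\infty$ and $0<\gamma<1$ such that

$$\sup_{|f|\le V}|P^tf(\theta)-\pi(f)|\le CV(\theta)\gamma^t\quad\text{for all }\theta\text{ and }t\ge1.\tag{B.2}$$

This implies (B.1). The left side is the integral of $V$ against $|P^t-\Pi|(\theta,\cdot)$, so by monotone convergence it suffices to test bounded $f$.

For reversible $P$, set

$$\mathcal E_P(f)=\tfrac12\iint(f(\theta)-f(\theta'))^2\,\pi(d\theta)P(\theta,d\theta')=\langle f,(I-P)f\rangle .$$

Then ${\rm Gap}(P)$ is the infimum of $\mathcal E_P$ over unit vectors of $L^2_0$. The asymptotic variance is ${\rm var}(f,P)=\lim_tt^{-1}{\rm Var}\sum_{j=1}^tf(\theta_j)$ for the stationary chain, and ${\rm var}(f,\pi)=\|f-\pi(f)\|_\pi^2$.

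For a nonnegative kernel $T$, Cauchy–Schwarz gives

$$(Tf)^2\le(T1)\,T(f^2).\tag{B.3}$$

In particular, if $T1=c$ and $\pi T=c\pi$ for a constant $c$, then $\|T\|_{\rm op}\le c$.

**Lemma B.1.** *If $P$ is $\pi$-reversible and satisfies (B.1), then $\|P^t-\Pi\|_{\rm op}\le\rho^t$, and $D_t:=|P^t-\Pi|$ satisfies $\|D_t\|_{\rm op}\to0$.*

*Proof.* The first claim is well known, and we use the standard doubling argument (cf. Bradley, 2019). Let $f$ be a bounded unit vector of $L_0^2$ that vanishes outside $\{M\le c\}$ for some $c$. Reversibility gives $\|P^tf\|_\pi^2=\langle f,P^{2t}f\rangle$, and so

$$\|P^tf\|_\pi^2\le\|P^{2t}f\|_\pi,\qquad\|P^tf\|_\pi^2\le2c\|f\|_\infty^2\rho^{2t}.$$

Iterating the first bound gives $\|Pf\|_\pi\le\|P^tf\|_\pi^{1/t}$ when $t$ is a power of two. Letting $t\to\infty$, the second gives $\|Pf\|_\pi\le\rho$.

Multiples of such $f$ are dense in $L_0^2$. Indeed, any $g\in L^2_0$ is the limit as $c\to\infty$ of $(g-\pi(g\mid E_c))\mathbb I_{E_c}$, where $E_c=\{M\vee|g|\le c\}$. Thus $P$ has norm at most $\rho$ on $L_0^2$, which proves the first claim.

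Now let $H_t=(P^t-\Pi)^-$. Then $H_t\le\Pi$ and $H_t1=d_t$, so (B.3) gives $(H_tf)^2\le d_t\,\pi(f^2)$ for every $f\in L^2(\pi)$. Since $D_t=(P^t-\Pi)+2H_t$,

$$\|D_t\|_{\rm op}\le\rho^t+2\sqrt{\pi(d_t)}.$$

This tends to zero by bounded convergence. ∎

**Proposition B.2.** *Let $P$ be as in Lemma B.1. Let $K$ be a $\pi$-invariant Markov kernel with $K\ge\delta P$ for some $\delta\in(0,1]$. Then $K$ satisfies (B.2).*

*Proof.* Choose $\ell$ with $\|D_\ell\|_{\rm op}\le1/4$, put $\varepsilon=\delta^\ell$, and define

$$W=(K^\ell-\varepsilon P^\ell)+\varepsilon D_\ell+\tfrac\varepsilon4K.$$

The last term serves only to handle times that are not multiples of $\ell$. All three terms are nonnegative kernels. By (B.3) and the choice of $\ell$, their norms are at most $1-\varepsilon$, $\varepsilon/4$ and $\varepsilon/4$. Hence $\|W\|_{\rm op}<s:=1-\varepsilon/4$, and

$$V=\sum_{j\ge0}s^{-j}W^j1$$

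lies in $L^2(\pi)$. At every point, $V\ge1$ and $WV\le sV$. In particular $KV\le(4/\varepsilon)V$.

Let $g$ be bounded and centred, with $|g|\le cV$. Since $\Pi g=0$,

$$|K^\ell g|=\big|(K^\ell-\varepsilon P^\ell)g+\varepsilon(P^\ell-\Pi)g\big|\le W|g|\le s\,cV.$$

Also $|Kg|\le(4/\varepsilon)\,cV$. Both $K^\ell g$ and $Kg$ are again bounded and centred, so these estimates can be iterated. For bounded $f$ with $|f|\le V$, take $g=f-\pi(f)$ and $c=1+\pi(V)$. This gives

$$|K^tf-\pi(f)|\le(1+\pi(V))\,(4/\varepsilon)^{\ell}\,s^{\lfloor t/\ell\rfloor}\,V,$$

which is (B.2) with $\gamma=s^{1/\ell}$. ∎

**Proof of Theorem 2.1.** Write $P=P_{\rm MH}$ and $K=P_{\rm TFMH}$.

*Domination.* This step condenses the calculations of Banterle et al. (2015) and Cornish et al. (2019). Put

$$a=\pi(\theta)q(\theta,\theta'),\qquad b=\pi(\theta')q(\theta',\theta),$$

$$c=\prod_i\big(\pi_i(\theta)q_i(\theta,\theta')\wedge\pi_i(\theta')q_i(\theta',\theta)\big).$$

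Then $a\,\alpha_{\rm MH}=a\wedge b$ and $a\,\alpha_{\rm FMH}=c$. These expressions and $\overline\lambda$ are symmetric in $(\theta,\theta')$, so $P$ and $K$ are $\pi$-reversible. If $ab=0$, the two acceptance probabilities agree. Otherwise

$$\frac{\alpha_{\rm FMH}(\theta,\theta')}{\alpha_{\rm MH}(\theta,\theta')}=\frac ca\vee\frac cb=\alpha_{\rm FMH}(\theta,\theta')\vee\alpha_{\rm FMH}(\theta',\theta).$$

Therefore $\delta\alpha_{\rm MH}\le\alpha_{\rm TFMH}\le\alpha_{\rm MH}$. Using the lower bound for accepted moves and the upper bound for rejections, we obtain $K\ge\delta P$.

*Ergodicity.* Since $K^t\ge\delta^tP^t$, irreducibility passes from $P$ to $K$. Since $K(\theta,A)=1$ forces $P(\theta,A)=1$, every cycle of $K$ is a cycle of $P$, so aperiodicity passes as well. Proposition B.2 gives geometric ergodicity.

*Gap and variance.* Domination gives $\mathcal E_K\ge\delta\mathcal E_P$, and hence the gap inequality.

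For the variance we use the variational idea of Caracciolo et al. (1990), written as a single square. We may assume $f\in L^2_0$. On this space $P$ has norm at most $\rho$, and $K=\delta P+(K-\delta P)$ has norm at most $\delta\rho+1-\delta<1$. We can thus define $u=\sum_{t\ge0}K^tf$ and $v=\sum_{t\ge0}P^tf$, which satisfy $(I-K)u=(I-P)v=f$. Summing autocovariances gives

$${\rm var}(f,K)=2\langle f,u\rangle-\|f\|_\pi^2,\qquad{\rm var}(f,P)=2\langle f,v\rangle-\|f\|_\pi^2.$$

Since $\delta\mathcal E_P(u)\le\mathcal E_K(u)=\langle f,u\rangle$,

$$0\le\mathcal E_P(v-\delta u)=\langle f,v\rangle-2\delta\langle f,u\rangle+\delta^2\mathcal E_P(u)\le\langle f,v\rangle-\delta\langle f,u\rangle.$$

Hence ${\rm var}(f,K)+\|f\|_\pi^2\le\delta^{-1}({\rm var}(f,P)+\|f\|_\pi^2)$, as claimed. ∎

## C Upper Bounds

The following is the Taylor estimate of Cornish et al. It justifies the choice (2) and is used in Corollary 3.2. Theorem 3.1 does not depend on it.

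**Proposition C.1.** *With $\Phi$ and $\psi_i$ as in (2),*

$$\lambda_i(\theta,\theta')\le|r_i(\theta')-r_i(\theta)|\le\Phi(\theta,\theta')\psi_i.$$

*Proof.* The first inequality holds because $\lambda_i=0\vee(r_i(\theta')-r_i(\theta))$. By the chain rule, the $(k+1)$-th derivative of $t\mapsto U_i(\widehat\theta+th)$ has absolute value at most

$$\overline U_{k+1,i}\sum_{j_1,\dots,j_{k+1}}|h_{j_1}\cdots h_{j_{k+1}}|=\overline U_{k+1,i}\|h\|_1^{k+1}.$$

Taylor's theorem in one variable gives $|r_i(\widehat\theta+h)|\le\psi_i\|h\|_1^{k+1}$. Apply this at $\theta$ and at $\theta'$, and add. ∎

## D Cost and Acceptance Probability

**Proof of Theorem 3.1.** Let

$$\Delta=\|\widehat\theta-\theta_{\rm MAP}\|^{k+1}+\|\theta_{\rm MAP}-\theta\|^{k+1}+\|\theta-\theta'\|^{k+1}.$$

Each of the three edges of the path $\widehat\theta,\theta_{\rm MAP},\theta,\theta'$ has $\ell^1$ length at most $\sqrt d\,\Delta^{1/(k+1)}$. Hence $\Phi\le2(3\sqrt d)^{k+1}\Delta$. The variables $\Delta$ and $\Psi$ are nonnegative and conditionally independent given the data, so

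$$\mathbb E_n\overline\lambda\le2(3\sqrt d)^{k+1}\,\mathbb E_n[\Delta]\,\mathbb E_n[\Psi]=O_{P_0}(n^{-(k+1)/2})\,O_{P_0}(n)=O_{P_0}(n^{(1-k)/2}).\qquad∎$$

**Proof of Corollary 3.2.** In case (i) the first factor of (1) equals $1$. Thus $0\le-\log\alpha_{\rm SMH}\le\overline\lambda$, and Theorem 3.1 applies.

For (ii), summing Proposition C.1 over $i$ gives

$$\big|[U(\theta')-U(\theta)]-[\widehat U_k(\theta')-\widehat U_k(\theta)]\big|\le\overline\lambda.\tag{D.1}$$

Let $\overline\lambda_*$ be the bound obtained from (2) with order $1$ and centre $\theta_{\rm MAP}$. Since $\nabla U(\theta_{\rm MAP})=0$, the corresponding Taylor polynomial of $U$ is constant. For this choice, (D.1) reads $|U(\theta')-U(\theta)|\le\overline\lambda_*$. Combining the two inequalities,

$$|\widehat U_k(\theta')-\widehat U_k(\theta)|\le\overline\lambda+\overline\lambda_*.$$

By Jensen's inequality, $\mathbb E_n\|\theta-\theta_{\rm MAP}\|^2$ and $\mathbb E_n\|\theta-\theta'\|^2$ are $O_{P_0}(n^{-1})$. Theorem 3.1 therefore applies to $\overline\lambda_*$ as well as to $\overline\lambda$, and both have conditional mean $O_{P_0}(1)$. This proves the first claim of (ii). For symmetric $q$, (1) then gives $0\le-\log\alpha_{\rm SMH}\le2\overline\lambda+\overline\lambda_*$, which proves the second. ∎
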